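# How Much Variance Inflation Does Normal Inference on Overidentifying Restrictions Require?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The failure of overidentifying restrictions can be measured by a quadratic form $Q$, whose estimators have degenerate variance at $Q=0$. A common repair inflates the variance until the Wald statistic is normal. We determine how much inflation any such repair needs. In the Gaussian limit experiment with a fixed number of instruments, the smallest null standard error of a Wald statistic that is uniformly within $\epsilon$ of normal is $(1+o(1))\lambda\sqrt{2\log(1/\epsilon)}/n$, where $\lambda$ is the largest eigenvalue of a robust covariance matrix. Asymptotic normality therefore forfeits all power against root-$n$ violations. With $d$ restrictions, at most $s$ of which fail, the smallest standard error has order $n^{-1}\{(s/\epsilon)\log(1+\epsilon\sqrt d/s)+\sqrt{\log(1/\epsilon)}\}$. In fixed dimension the loss is caused by the light tails of the normal law: a closed-form Wald statistic is exactly logistic and has a null standard error of order $1/n$. The fixed-dimensional constructions are feasible with heteroskedastic errors and high-dimensional covariates.

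*JEL classification:* C12, C13, C26, C55

*Keywords:* overidentification test, quadratic form, super-efficiency, Wald statistic, sparsity.

## 1 Introduction

When all instruments are valid, the reduced-form coefficients of the outcome are proportional to those of the treatment. The tests of Sargan (1958) and Hansen (1982) check this proportionality. Fan, Guo and Mei (2022, FGM hereafter) instead estimate the squared distance $Q$ from proportionality and divide by a standard error. This extends to high-dimensional data, and it reports the size of the violation.

The difficulty is that the gradient of $Q$ vanishes under the null, so the usual Wald statistic is not normal there. FGM add a signed sum of residuals to the estimator. This restores normality and raises the null standard error to order $n^{-1/2}$. Related devices add external noise (Cai and Guo, 2020; Hsu and Shi, 2017), enlarge the variance estimate (Guo et al., 2021), or reweight alternate observations (Schennach and Wilhelm, 2017). Each has a tuning constant that controls the inflation.

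We ask how small the standard error can be, over all estimators and all standard errors, if the Wald statistic must be within $\epsilon$ of normal whatever the value of $Q$.

**Main Results.** We answer the question in the Gaussian experiment that approximates the problem. Standard errors below are in units of $1/n$.

With a fixed number of instruments, the smallest null standard error is $(1+o(1))\lambda\sqrt{2\log(1/\epsilon)}$. The best local power of the Wald test exceeds its level by an explicit multiple of $1/\sqrt{\log(1/\epsilon)}$ (Theorem 1).

Exact normality is impossible. If the reference law has a lower tail with exponential rate $\kappa$, the standard error can never fall below $2\lambda\kappa$. For the logistic law, a closed-form statistic attains this floor in every dimension (Theorem 2).

With $d$ restrictions and at most $s$ violations, the smallest null standard error has order
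$$
r=r_1+\sqrt{2\log(1/\epsilon)},\qquad r_1=\frac{s}{\epsilon}\log\Big(1+\frac{\epsilon\sqrt d}{s}\Big), \tag{1}
$$
for all $s$, $d$ and small $\epsilon$ (Theorem 3). The term $r_1$ is the minimax detection rate with $s$ replaced by $s/\epsilon$. Theorems 4 and 5 carry the lower bounds and the fixed-dimensional constructions to the instrumental variable (IV) model.

**Our Contributions.** First, the lower bounds cover every estimator and standard error, including those that use random numbers or the order of the observations. Second, we turn the construction of a Wald statistic with a prescribed law into a differential inequality, whose solutions match the lower bounds. Third, we separate two causes of inflation. With few instruments it is the normal tail, which can be avoided by changing the reference law. With many instruments it is the presence of undetectable sparse violations.

**Other Related Literature.** The closest work is Bei and Navjeevan (2026), which follows Hirano and Porter (2012). Near a point of degeneracy, they rule out estimators whose unstudentized error has a parameter-free limit law. They also rule out quantile-unbiased estimators whose limit densities at zero are uniformly bounded below. Neither result restricts a statistic with a random standard error that grows with the local parameter. We show that existence then depends on the reference law.

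Drton and Xiao (2016) and Chen and Fang (2019) study plug-in statistics at degenerate points. Kim and Ramdas (2024) obtain normality under the null by sample splitting. A later version of FGM (Fan, Guo and Mei, 2023) uses a maximum test with power enhancement. Our bounds do not constrain tests calibrated only under the null, such as these two or Sargan's.

Several of our tools are classical. The sparse prior and the detection rate $s\log(1+\sqrt d/s)$ come from Baraud (2002) and Collier, Comminges and Tsybakov (2017). The two-point argument is in the spirit of Brown and Low (1996). Differential operators were used to build similar tests by Wijsman (1958), and ours rests on the identity of Stein (1981).

**Notations.** We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $z_\alpha=\Phi^{-1}(1-\alpha)$, and
$$R=\sqrt{2\log(1/\epsilon)}.$$
The Euclidean or operator norm is $\|\cdot\|$, and $\|\cdot\|_0$ counts nonzero entries. Unless indicated otherwise, $c$, $C$ and $\epsilon_0$ are positive absolute constants.

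Section 2 formulates the problem and gives the closed-form statistic. Section 3 states the theory and Section 4 concludes. The Appendix contains the proofs.

## 2 Methodology

### 2.1 The Model and Problem Formulation

We observe $n$ independent draws from
$$
Y_i=D_i\beta+X_i^\top\varphi+Z_i^\top\pi+e_i,\qquad D_i=X_i^\top\psi+Z_i^\top\gamma+\nu_i. \tag{2}
$$
Here $X_i\in\mathbb R^{p_x}$ are covariates and $Z_i\in\mathbb R^{p_z}$ are instruments. The errors have conditional mean zero and may be heteroskedastic. Put $\Gamma=\beta\gamma+\pi$ and $\beta_*=\gamma^\top\Gamma/\|\gamma\|^2$. The parameter of FGM is
$$
Q=\|\Gamma-\beta_*\gamma\|^2=\|U^\top\Gamma\|^2,
$$
where the $d=p_z-1\ge1$ columns of $U$ form an orthonormal basis of $\gamma^\perp$.

Suppose $\sqrt n\,U^\top\Gamma$ has an approximately normal estimator with covariance $\Omega\succ0$. Standardizing it leads to the experiment
$$
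x\sim\mathcal N(\theta,I_d),\qquad q(\theta)=\theta^\top\Omega\theta,\qquad \lambda=\|\Omega\|, \tag{3}
$$
in which $q(\theta)$ stands for $nQ$.

**Definition 1.** A *Wald pair* is a possibly randomized statistic $(T,S)$ with $T\in\mathbb R$ and $0<S<\infty$. Its Wald statistic is $\zeta_\theta=\{T-q(\theta)\}/S$. The pair is *$\epsilon$-normal on $\Theta$* if
$$
\sup_{\theta\in\Theta}\ \sup_z|P_\theta(\zeta_\theta\le z)-\Phi(z)|\le\epsilon .
$$
It is *exact for $F$* if $\zeta_\theta$ has law $F$ under every $\theta\in\mathbb R^d$.

The Wald test of $q(\theta)=0$ rejects when $T>z_\alpha S$. We use the same terms for a pair $(\widehat Q,\widehat S)$ in model (2).

### 2.2 An Exact Calibration

Let $f$ be a $C^3$ probability density such that, for some $\kappa>0$,
$$
|f^{(j)}|\le\kappa^jf,\qquad j=1,2,3. \tag{4}
$$
The standard logistic density qualifies with $\kappa=1$. Indeed, with $t=1-2F(w)\in(-1,1)$, the three ratios $f^{(j)}/f$ are $t$, $(3t^2-1)/2$ and $3t^3-2t$.

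Define the unbiased estimator of $q(\theta)$, some auxiliary moments, and a variance estimate:
$$
\hat q=x^\top\Omega x-\operatorname{tr}\Omega,\qquad m_j=4x^\top\Omega^{j+2}x,\qquad v=m_0+2\operatorname{tr}\Omega^2 .
$$
For $0\le b<1/(2\lambda\kappa)$, let
$$
\ell(b)=\frac{\kappa^2b^2}{2(1-2\lambda\kappa b)} .
$$

*Step 1.* Draw an independent standard exponential variable $E$, and set
$$
S=\kappa\Big\{\lambda+\sqrt{\lambda^2+v/(2E)}\Big\},\qquad b=1/S. \tag{5}
$$

*Step 2.* Draw $w$ from the density
$$
f-\frac{c_1f'+c_2f''+c_3f'''}{v\,\ell'(b)}, \tag{6}
$$
where, with $\ell=\ell(b)$,
$$
c_1=4\ell m_1+16\ell^2m_3-8\ell\operatorname{tr}\Omega^3,\quad c_2=b(m_0+8\ell m_2-2\operatorname{tr}\Omega^2),\quad c_3=b^2m_1 .
$$

*Step 3.* Set $T=\hat q+Sw$.

We show that (6) lies between $0$ and $2f$, so Step 2 can use rejection sampling with acceptance rate one half. As in earlier calibrations, noise is added to the estimator. Here its law depends on the data in a way that cancels the non-pivotal part of $\hat q$.

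### 2.3 The Feasible Statistic

Let $(\widehat\Gamma,\widehat\gamma)$ estimate $(\Gamma,\gamma)$, and let $\widehat V$ estimate its asymptotic covariance. Let $\widehat U$ be any orthonormal basis of $\widehat\gamma^\perp$, and put
$$
\widehat\beta=\frac{\widehat\gamma^\top\widehat\Gamma}{\|\widehat\gamma\|^2},\qquad
\widehat\Omega=\widehat U^\top[I,\,-\widehat\beta I]\,\widehat V\,[I,\,-\widehat\beta I]^\top\widehat U,\qquad
x=\sqrt n\,\widehat\Omega^{-1/2}\widehat U^\top\widehat\Gamma .
$$
Compute $(T,S)$ from $(x,\widehat\Omega)$ and report $(\widehat Q,\widehat S)=(T,S)/n$. The law of the output does not depend on the choice of basis.

## 3 Theoretical Justifications

We begin with a fixed number of restrictions.

**Theorem 1.** *Fix $d$, $\Omega$ and $\alpha\in(0,1)$, and let $\epsilon\to0$. The following hold uniformly over $\theta$ in bounded sets.*

*(a) Every pair that is $\epsilon$-normal on $\{\|\theta\|\le R\}$ satisfies $S\ge(1-o(1))\lambda R$ with probability tending to one, and*
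$$
P_\theta(T>z_\alpha S)\le\alpha+\frac{\phi(z_\alpha)\,q(\theta)/\lambda+o(1)}{\sqrt{2\log(1/\epsilon)}} . \tag{7}
$$

*(b) There are pairs, exact for a law $F_\epsilon$ with $\sup_z|F_\epsilon(z)-\Phi(z)|\le\epsilon$, for which $S/(\lambda R)\to1$ in probability and (7) holds with equality.*

The smallest standard error thus depends on the error variances and the number of instruments only through $\lambda$. The next theorem explains why it diverges.

**Theorem 2.** *Let $d$ and $\Omega$ be arbitrary.*

*(a) If a pair is exact for $F$, then almost surely*
$$
S\ge2\lambda\,\kappa(F),\qquad \kappa(F)=\limsup_{z\to\infty}\frac{-\log F(-z)}{z}.
$$
*In particular, no pair is exact for the normal law.*

*(b) If $f$ satisfies (4), then (6) is a probability density bounded by $2f$, and the pair of Section 2.2 is exact for the law with density $f$.*

For the logistic law $\kappa(F)=1$, and the essential infimum of (5) is $2\lambda$. The floor in (a) therefore cannot be raised.

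We next let the dimension and the sparsity vary freely.

**Theorem 3.** *Let $\Omega=I_d$, $1\le s\le d$ and $\epsilon\le\epsilon_0$. Let $\Theta_s=\{\|\theta\|_0\le s\}$ and define $r$ by (1).*

*(a) Some pair is $\epsilon$-normal on $\Theta_s$ and satisfies $P_\theta\{S\le C(r+\|\theta\|)\}\ge3/4$ for all $\theta\in\Theta_s$.*

*(b) Every pair that is $\epsilon$-normal on $\Theta_s$ satisfies $P_0(S\le cr)<1/2$.*

*(c) For such pairs, along any sequence with $\epsilon\to0$, $\|\theta\|_0\le s/2$ and $\|\theta\|^2=o(r)$, we have $r/S=O_P(1)$ and $P_\theta(T>z_\alpha S)\to\alpha$.*

Formula (1) has three regimes. For $\epsilon\ge s/\sqrt d$, the standard error grows almost like $1/\epsilon$. For $e^{-d}\le\epsilon\le s/\sqrt d$, it stays at the chi-square order $\sqrt d$. For smaller $\epsilon$, the tail term dominates.

To transfer the lower bounds, let $\mathcal M_s$ be the following submodel of (2). The vector $(X_i,Z_i,e_i,\nu_i)$ is standard normal, the coefficients $\beta,\varphi,\psi$ vanish, $\gamma=(0,\dots,0,1)^\top$, and $\pi$ is $s$-sparse with last entry zero. There $Q=\|\pi\|^2$. The bounds apply to any model that contains $\mathcal M_s$.

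**Theorem 4.** *Let $\epsilon=\epsilon_n\to0$ with $\log(1/\epsilon)=o(n)$, and let $(\widehat Q,\widehat S)$ be any Wald pair in model (2).*

*(a) Let $p_z$ be fixed, and let the pair be $\epsilon$-normal on the part of $\mathcal M_d$ where $nQ\le R^2$. Along sequences in $\mathcal M_d$ with $nQ$ bounded, $n\widehat S\ge(1-o(1))R$ with probability tending to one, and*
$$
\Pr(\widehat Q>z_\alpha\widehat S)\le\alpha+\{\phi(z_\alpha)\,nQ+o(1)\}/R .
$$

*(b) Let $p_z=O(n)$, and let the pair be $\epsilon$-normal on $\mathcal M_s$. Along sequences in $\mathcal M_s$ with $\|\pi\|_0\le s/2$ and $nQ=o(r)$, we have $r/(n\widehat S)=O_P(1)$ and $\Pr(\widehat Q>z_\alpha\widehat S)\to\alpha$.*

**Corollary 1.** *Let $p_z$ be fixed. If $(\widehat Q-Q)/\widehat S\Rightarrow\mathcal N(0,1)$ along every sequence in $\mathcal M_d$ with $\|\pi\|=O(n^{-1/2})$, then the Wald test has limiting power $\alpha$ along every such sequence.*

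For feasibility we impose two conditions on a sequence of models (2).

**Assumption 1.** $p_z$ is fixed, $\sqrt n(\widehat\Gamma-\Gamma,\ \widehat\gamma-\gamma)\Rightarrow\mathcal N(0,V)$ with $V\succ0$, and $\widehat V\to V$ in probability.

**Assumption 2.** $\sqrt n\|\gamma\|\to\infty$ and $\|\Gamma\|=O(\|\gamma\|)$.

Double-selection and debiased Lasso estimators satisfy Assumption 1 under sparsity conditions, with heteroskedastic errors and $p_x>n$ (Belloni, Chernozhukov and Hansen, 2014; Caner and Kock, 2018). The strength condition in Assumption 2 is weaker than the condition $\|\gamma\|^2\gtrsim n^{-1/2}$ of FGM.

**Theorem 5.** *Let Assumptions 1 and 2 hold. Apply Section 2.3 to the pair of Theorem 2(b), or to that of Theorem 1(b) with $\epsilon$ fixed, and let $F$ be its reference law. Then*
$$
(\widehat Q-Q)/\widehat S\Rightarrow F,\qquad \widehat S\asymp_P n^{-1}+\sqrt{Q/n}.
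$$
*If $nQ$ is bounded, every subsequence has a further subsequence along which $(n\widehat Q,n\widehat S)$ converges in law to the corresponding pair in (3), with $q(\theta)=\lim nQ$ and $\lambda=\operatorname{plim}\|\widehat\Omega\|$.*

**Comparison to Existing Methods.** Theorem 1 of FGM implies that their test has limiting power $\alpha$ when $Q=O(1/n)$. By Corollary 1, no choice of tuning constant or sign vector can change this while the Wald statistic remains asymptotically normal.

With many instruments the blind region is larger. Suppose $s\ge2$, $p_z\to\infty$ and $s^{2+c}\le p_z=O(n)$. Then $r/(s\log p_z)\to\infty$ whenever $\epsilon\to0$. By Theorem 4(b), a uniformly normal Wald test misses one invalid instrument with $|\pi_j|=C\sqrt{s\log p_z/n}$, however large $C$ is.

On the other hand, a null standard error of order $n^{-1/2}$ is more than normality requires whenever $r=o(\sqrt n)$. For scale, take two instruments, unit variances and $n=300$. The default null standard error of FGM is about $2/\sqrt n\approx0.115$. The logistic pair, at $x=1$ and the median of $E$, has $\widehat S\approx0.011$. Its one-sided 5% critical value is $2.94$ in place of $1.64$.

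## 4 Conclusion

A Wald statistic for $Q$ that is normal on and off the null must have an inflated standard error. We have found the sharp constant of that inflation in fixed dimension, and its order for every dimension and sparsity. With a fixed number of instruments, a logistic reference law avoids the loss in rate.

The results have three limits. Our constructions are randomized. Far from the null they lose a constant factor relative to the delta method. For growing $p_z$, the upper bound is proved in the Gaussian experiment only, and a feasible heteroskedastic version remains open.

# Appendix: Proofs

Section A.1 states three propositions, Section A.2 derives the theorems, and Section A.3 proves the propositions.

We describe a pair by $A=T/S$ and $B=1/S$, so that $\zeta_\theta=A-q(\theta)B$. Let $\mathbf e$ be a unit eigenvector of $\Omega$ for $\lambda$, taken to be a coordinate vector when $\Omega=I$. By the Neyman–Pearson lemma, every possibly randomized event $\mathcal E$ satisfies
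$$
P_\theta(\mathcal E)\le\Phi\big(\Phi^{-1}\{P_{\theta'}(\mathcal E)\}+\|\theta-\theta'\|\big). \tag{A1}
$$

## A.1 Preliminary Propositions

Let $H(w,v,b)\ge0$ be defined on $\mathbb R\times[0,\infty)\times[0,\bar b]$, with $H(w,v,0)=f(w)$ a probability density. Assume that $H$, $H_b$ and the $(w,v)$-derivatives of $H$ up to order three are continuous. Assume also that they are bounded by a polynomial in $v$ times a bounded integrable function of $w$.

Evaluating $H$ at $w=a-b\hat q(x)$ and $v=v(x)$, define
$$
\begin{aligned}
k_x(a,b)={}&-H_b-b(m_0-2\operatorname{tr}\Omega^2)H_{ww}+(4m_1-8\operatorname{tr}\Omega^3)H_{wv}\\
&-b^2m_1H_{www}+8bm_2H_{wwv}-16m_3H_{wvv}.
\end{aligned} \tag{A2}
$$
Let $K_x$ be the signed measure with density $k_x$ on $\mathbb R\times(0,\bar b)$, and with density $H(a-\bar b\hat q,v,\bar b)$ in $a$ on the line $b=\bar b$.

**Proposition A1.**

*(i) $K_x(B\ge b)=\int H(w,v,b)\,dw$ for $0\le b\le\bar b$. In particular, $K_x$ has total mass one.*

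*(ii) For every $\theta$, the image of $\mathbb E_\theta K_x$ under $(a,b)\mapsto a-q(\theta)b$ has density $f$.*

*(iii) $|k_x+H_b|\le v\,\Delta[H]$, where*
$$
\Delta[H]=b|H_{ww}|+4\lambda|H_{wv}|+\lambda b^2|H_{www}|+8\lambda^2b|H_{wwv}|+16\lambda^3|H_{wvv}| .
$$

*Hence, if $-H_b\ge v\Delta[H]$, drawing $(A,B)$ from $K_x$ gives a pair that is exact for $f$.*

**Proposition A2.** *Let $\epsilon\le\epsilon_0$, and let a pair be $\epsilon$-normal at $0$ and at $(R-\sqrt R)\mathbf e$. Put $b_0=(R+\sqrt R)/\{\lambda(R-\sqrt R)^2\}$. Then, for every $\theta$,*
$$
P_\theta(B\ge b_0)\le2\Phi(\|\theta\|+1-\sqrt R).
$$

**Proposition A3.** *Let $\Omega=I_d$, $\epsilon\le\epsilon_0$ and $S_0\ge C_0R$, where $C_0$ is a large absolute constant. There is an $(\epsilon/2)$-normal pair on $\mathbb R^d$ with $S\ge S_0$ always and*
$$
\Pr\{S\le\max(S_0,\sqrt{1000v})\mid x\}\ge0.9 .
$$

## A.2 Proofs of Theorems in Section 3

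We prove Theorem 2 first, since Theorem 1 uses it.

### A.2.1 Proof of Theorem 2

(a) Suppose $P_0(B\ge b)>0$ for some $b>0$. Choose $M$ so that $\mathcal E=\{B\ge b,\ A\le M\}$ has positive $P_0$-probability. On $\mathcal E$ we have $\zeta_{t\mathbf e}\le M-\lambda bt^2$. By (A1), as $t\to\infty$,
$$
F(M-\lambda bt^2)\ge P_{t\mathbf e}(\mathcal E)\ge e^{-(1+o(1))t^2/2}.
$$
Thus $\kappa(F)\le1/(2\lambda b)$. This gives the bound $P_0$-almost surely, and all the $P_\theta$ have the same null sets.

(b) Fix $\bar b<1/(2\lambda\kappa)$ and take $H=f(w)e^{-\ell(b)v}$. By (4), $f$ is bounded and Proposition A1 applies. Put $y=\kappa b+4\lambda\ell(b)$. Direct calculation gives
$$
y=\frac{\kappa b}{1-2\lambda\kappa b},\qquad \ell'=\kappa(y+\lambda y^2). \tag{A3}
$$
By (4),
$$
\Delta[H]\le\big(\kappa^2b+4\lambda\kappa\ell+\lambda\kappa^3b^2+8\lambda^2\kappa^2b\ell+16\lambda^3\kappa\ell^2\big)H=\ell'H. \tag{A4}
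$$
Since $-H_b=v\ell'H$, we get $0\le k_x\le2v\ell'H$, so the pair is exact.

Now let $\bar b\uparrow1/(2\lambda\kappa)$. The mass $e^{-\ell(\bar b)v}$ on the terminal line tends to zero uniformly in $x$, because $v\ge2\lambda^2$. The limiting pair is therefore exact as well. By Proposition A1(i), $v\ell(B)$ is standard exponential given $x$, and solving $v\ell(1/S)=E$ gives (5). Substituting $H$ into (A2) and dividing by the density $v\ell'e^{-\ell v}$ of $B$ gives (6). ∎

### A.2.2 Proof of Theorem 1

(a) We have $b_0=(1+o(1))/(\lambda R)$. For bounded $\theta$, Proposition A2 gives $P_\theta(B\ge b_0)=o(1/R)$, which proves the bound on $S$. Moreover,
$$
P_\theta(A>z_\alpha)\le P_\theta\{\zeta_\theta>z_\alpha-q(\theta)b_0\}+P_\theta(B\ge b_0).
$$
Since $\epsilon=o(1/R)$, a Taylor expansion of $\Phi$ gives (7).

(b) By rescaling $\Omega$, $T$ and $S$, we may assume $\lambda=1$. Fix $M\ge4$, and put $L=M+2$ and $\kappa=R/2+2L$. The statements below hold once $R$ exceeds a threshold that depends only on $M$.

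*Step I. Split the normal density.* Let $f_1$ be the convolution of $\phi\mathbf 1_{[-L,L]}$ with the logistic density of scale $1/\kappa$. As a positive mixture of logistic translates, $f_1$ satisfies the inequalities (4).

As $\kappa\to\infty$, $f_1\to\phi$ in $C^3[-M-1,M+1]$. Indeed, the convolution of the untruncated $\phi$ converges to $\phi$ in $C^3(\mathbb R)$, and the removed part contributes $O(\kappa^3e^{-\kappa})$ on that interval. The same convergence gives $(1-1/M)f_1\le\phi$ for $|w|\le L+1$.

For $|w|>L$ we have $f_1(w)\le\phi(0)e^{-\kappa(|w|-L)}$. This is at most $\phi(w)$ for $L+1\le|w|\le2\kappa-2L$, because the concave function $\kappa(t-L)-t^2/2$ is nonnegative at both endpoints. Since $\kappa(2\kappa-3L)\ge R^2/2$,
$$
\int\{(1-1/M)f_1-\phi\}_+\le 2\phi(0)\kappa^{-1}e^{-\kappa(2\kappa-3L)}\le\epsilon/\kappa .
$$

Write $(1-1/M)f_1=\mu\bar f_1$, where $\bar f_1$ is a probability density and $\mu<1$. Normalize $(\phi-\mu\bar f_1)_+$ to a density. Convolve it with a logistic density narrow enough to move it by at most $\epsilon/2$ in $L^1$, and call the result $f_2$. Then $f_2$ satisfies (4) with some finite constant, and
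$$
\|\mu\bar f_1+(1-\mu)f_2-\phi\|_{L^1}\le2\epsilon/\kappa+\epsilon/2\le\epsilon .
$$
With probability $1-\mu$, independently of $x$, use the pair of Theorem 2(b) for $f_2$. With probability $\mu$, use the pair for $\bar f_1$ constructed next. The result is exact for the mixture law, which we call $F_\epsilon$.

*Step II. Concentrate $S$ near its floor.* Choose a smooth function $\rho(w,v)$ with values in $[M^{-3},1]$. Let it equal $M^{-3}$ on $\{|w|\le M,\ v\le M\}$ and $1$ outside $\mathcal C=\{|w|\le M+1,\ v\le M+1\}$. Set
$$
\bar b=\frac{1-1/M}{2\kappa},\qquad H=\bar f_1(w)\exp\{-\ell(b)\,v\,\rho(w,v)\}.
$$
Note that $\ell\le M/8$ on $[0,\bar b]$. Outside $\mathcal C$, (A4) gives $-H_b\ge v\Delta[H]$.

On $\mathcal C$, the ratios $\bar f_1^{(j)}/\bar f_1$ and the derivatives of $v\rho$ are bounded by a constant $C_M$. Each term of $\Delta[H]$ contains either a factor $b$ or a $v$-derivative, and a $v$-derivative produces a factor $\ell$. Also $b+\ell\le y\le\ell'/\kappa$ by (A3). Hence, for large $\kappa$,
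$$
v\Delta[H]\le C_M\,v(b+\ell)H\le\frac{C_M}{\kappa}\,v\ell'H\le M^{-3}v\ell'H\le-H_b .
$$
Proposition A1 now yields a pair that is exact for $\bar f_1$.

*Step III. Standard error and power.* If $v\le M$ and $|w|\le M$, then $\ell(\bar b)v\rho\le1/(8M)$ and $f_1\ge(1-1/M)\phi$. So on the line $B=\bar b$, the mixed pair has conditional density in $a$ at least
$$
(1-3/M)\,\phi(a-\bar b\hat q)\,\mathbf 1\{v\le M,\ |a-\bar b\hat q|\le M\}. \tag{A5}
$$
Let $M\to\infty$ slowly as $\epsilon\to0$, so that Steps I and II apply and $M=o(R)$. Then $1/\bar b=(1+o(1))R$. For bounded $\theta$, both $v$ and $\hat q$ are $O_P(1)$, so (A5) gives $P_\theta(B=\bar b)\to1$.

Finally, the events $\{\zeta_\theta>z_\alpha\}$ and $\{B=\bar b,\ z_\alpha<A\le z_\alpha+q(\theta)\bar b\}$ are disjoint, and both imply rejection. By (A5), the power is at least $\alpha-\epsilon+q(\theta)\bar b\{\phi(z_\alpha)-o(1)\}$. This matches (7). ∎

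### A.2.3 Proof of Theorem 3

Write $y=\epsilon\sqrt d/s$ in this proof.

(a) If $y\le1$, then $\sqrt d\le r_1/\log2$. Apply Proposition A3 with $S_0=C_0R$. Since $\mathbb E_\theta v=4\|\theta\|^2+6d$, Markov's inequality gives the claim.

Let $y>1$. For an independent $\xi\sim\mathcal N(0,I_d)$, the vectors $x^\pm=(x\pm\xi)/\sqrt2$ are independent $\mathcal N(\vartheta,I_d)$, where $\vartheta=\theta/\sqrt2$. Put
$$
t^2=4\log(1+y),\qquad J=\{1\}\cup\{j:|x_j^-|\ge t\}.
$$
Apply Proposition A3 to $x^+_J$ with $S_0=C_1r$, obtaining $(T',S')$. Report $(T,S)=(2T',2S')$.

With $\Lambda=\|\vartheta_{J^c}\|^2$,
$$
\zeta_\theta=\frac{T'-\|\vartheta_J\|^2}{S'}-\frac{\Lambda}{S'} .
$$
Given $x^-$, the first fraction is $(\epsilon/2)$-normal and the second lies in $[0,\Lambda/S_0]$. The distance to the normal law is therefore at most $\epsilon/2+\mathbb E\Lambda/S_0$.

A coordinate with $|\vartheta_j|>2t$ is missed with probability at most $e^{-\vartheta_j^2/8}$. Hence $\mathbb E\Lambda\le s(4t^2+3)\le C\epsilon r_1$, and the pair is $\epsilon$-normal for large $C_1$. Also
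$$
\mathbb E|J|\le1+s+de^{-t^2/2}\le3(s/\epsilon)^2\le Cr_1^2 .
$$
The quantity $v$ computed from $x_J^+$ thus has mean at most $C(\|\theta\|^2+r^2)$. Markov's inequality completes (a).

(b) and (c). Let $\|\theta\|_0\le s/2$, and put $s'=s-\|\theta\|_0$ and $d'=d-\|\theta\|_0$. Choose $s'$ of the zero coordinates of $\theta$ uniformly at random. Give them independent fair signs and a common magnitude $\delta$, where $\delta^2=\log(1+\epsilon\sqrt{d'}/s')$. The resulting vector lies in $\Theta_s$. Its squared norm is $\|\theta\|^2+q_1$, where $q_1=s'\delta^2\ge\epsilon r_1/3$.

Let $\bar P$ be the resulting mixture, and let $\mathcal O$ be the size of the overlap of two independent supports. Theorem 4 of Hoeffding (1963) bounds convex moments of a hypergeometric variable by those of the corresponding binomial. Therefore
$$
1+\chi^2(\bar P,P_\theta)=\mathbb E(\cosh\delta^2)^{\mathcal O}\le\Big\{1+\frac{s'}{d'}(\cosh\delta^2-1)\Big\}^{s'}\le e^{\epsilon^2/2},
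$$
where we used $\cosh\log(1+t)-1\le t^2/2$. The total variation distance between $\bar P$ and $P_\theta$ is thus at most $\epsilon$.

Under $P_\theta$, the variable $\zeta_\theta$ is within $\epsilon$ of normal and $\zeta_\theta-q_1B$ is within $2\epsilon$. Subtracting the two distribution functions gives
$$
P_\theta(\zeta_\theta-q_1B\le z<\zeta_\theta)\le3\epsilon\qquad\text{for all }z .
$$
Integrating over $z\in[-M-1,M]$ yields
$$
\mathbb E_\theta\big[\min(q_1B,1)\mathbf 1\{|\zeta_\theta|\le M\}\big]\le(6M+3)\epsilon .
$$
Hence, whenever $0<t\epsilon\le1$,
$$
P_\theta(r_1B\ge3t)\le(6M+3)/t+2\Phi(-M)+2\epsilon. \tag{A6}
$$

Taking $\theta=0$, $M=2$ and $t=60$ gives $P_0(S\le r_1/180)<1/2$. Proposition A2 gives $P_0(S\le R/2)<1/2$. Using the bound for the larger of $r_1$ and $R$ proves (b).

For (c), argue along subsequences. If $r_1\ge R$, then (A6) gives $rB=O_P(1)$. If $r_1<R$, then $\|\theta\|=o(\sqrt R)$, and Proposition A2 gives the same conclusion. In both cases $A=\zeta_\theta+\|\theta\|^2B=\zeta_\theta+o_P(1)$. ∎

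### A.2.4 Proof of Theorem 4 and Corollary 1

Put $n'=(\sqrt n+\sqrt d+R)^2$. From $x\sim\mathcal N(\theta,I_d)$ we simulate a sample from $\mathcal M_s$ with $\pi=(\theta^\top,0)^\top/\sqrt{n'}$.

Generate $X$, $Z$ and $D$, whose law does not involve $\pi$. Let $Z_0$ be the matrix of the first $d$ columns of $Z$. By Theorem II.13 of Davidson and Szarek (2001),
$$
\Pr(\|Z_0\|>\sqrt n+\sqrt d+R)\le e^{-R^2/2}=\epsilon .
$$
On that event, report $(T,S)=(0,1)$. Otherwise set
$$
Y=Z_0x/\sqrt{n'}+(I_n-Z_0Z_0^\top/n')^{1/2}\xi,\qquad \xi\sim\mathcal N(0,I_n),
$$
which has the correct conditional law, and report $(T,S)=n'(\widehat Q,\widehat S)$.

The law of this pair is within $\epsilon$ in total variation of the law of $n'(\widehat Q,\widehat S)$ in the IV model. Also $n'Q=\|\theta\|^2$. The pair is therefore $2\epsilon$-normal in (3), with $\Omega=I$, on the corresponding parameter set.

Replacing $\epsilon$ by $2\epsilon$ changes $R$ by a factor $1+o(1)$ and $r$ by a bounded factor. In case (a), $n\le n'=(1+o(1))n$ and Theorem 1(a) applies. In case (b), $n'\asymp n$ and Theorem 3(c) applies.

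Under the hypothesis of Corollary 1, convergence to the normal law is uniform on $\{nQ\le M\}$ for each $M$. The hypothesis of (a) then holds for some sufficiently slow sequence $\epsilon_n\to0$. ∎

### A.2.5 Proof of Theorem 5

Passing to a subsequence, assume that $U$ and $\beta_*$ converge. Write $\Gamma=\beta_*\gamma+Uz$, so that $Q=\|z\|^2$ and $\|z\|=O(\|\gamma\|)$.

Take $\widehat U=OU$, where $O$ is the rotation in the plane of $\gamma$ and $\widehat\gamma$ that maps the first direction to the second. Its angle is $O_P\{1/(\sqrt n\|\gamma\|)\}$. Hence $\widehat U-U=o_P(1)$ and $\|\widehat U^\top U-I\|=O_P\{1/(n\|\gamma\|^2)\}$. Since $\widehat U^\top\widehat\gamma=0$,
$$
\sqrt n(\widehat U^\top\widehat\Gamma-z)=\sqrt n(\widehat U^\top U-I)z+\sqrt n\,\widehat U^\top\{\widehat\Gamma-\Gamma-\beta_*(\widehat\gamma-\gamma)\}.
$$
The first term is $o_P(1)$ by Assumption 2. The second converges to $\mathcal N(0,\Omega)$, where $\Omega=\lim U^\top[I,-\beta_*I]V[I,-\beta_*I]^\top U\succ0$. Also $\widehat\beta-\beta_*=o_P(1)$, so $\widehat\Omega\to\Omega$ in probability. After a further subsequence, one of two cases holds.

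*Case I: $\sqrt n z$ converges.* Then $x\Rightarrow\mathcal N(\theta,I_d)$, with $\theta=\lim\sqrt n\,\Omega^{-1/2}z$. After rescaling to $\lambda=1$, the densities that define both constructions are continuous in $(x,\Omega)$. By Scheffé's lemma, the conditional law of $(T,S)$ is weakly continuous in $(x,\Omega)$. So $(T,S)$ converges in law to the exact pair in (3).

*Case II: $nQ\to\infty$.* Then $v\asymp_P nQ$ and $(\hat q-nQ)/\sqrt v\Rightarrow\xi\sim\mathcal N(0,1)$.

For the pair of Section 2.2, $B\sqrt v\to\sqrt{2E}/\kappa$. In (6) we have $c_1,c_3=O_P(1)$, $c_2\sim bv$ and $v\ell'\sim\kappa^2bv\asymp_P\sqrt v$. The conditional density of $w$ therefore converges in $L^1$ to $f-f''/\kappa^2$. Thus
$$
(\widehat Q-Q)/\widehat S=w+B(\hat q-nQ)\Rightarrow w_\infty+\sqrt{2E}\,\xi/\kappa,
$$
where $w_\infty$, $E$ and $\xi$ are independent. Let $\hat f$ be the characteristic function of $f$. The two summands have characteristic functions $(1+t^2/\kappa^2)\hat f(t)$ and $(1+t^2/\kappa^2)^{-1}$, so their sum has density $f$.

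For the pair of Theorem 1(b), $\rho=1$ once $v>(M+1)\lambda^2$. Each of its two components is then the pair of Section 2.2, up to an event of vanishing probability. The same argument applies to each.

The order of $\widehat S$ follows from these limits in both cases. ∎

## A.3 Proofs of Preliminary Propositions

### A.3.1 Proof of Proposition A1

Let $g=2\Omega x$, so that $m_j=g^\top\Omega^jg$. Stein's identity states that $\mathbb E_\theta[(x_i-\partial_i)h]=\theta_i\,\mathbb E_\theta h$. Applying it twice to a $C^2$ function $h$ with polynomially bounded derivatives gives
$$
\mathbb E_\theta[\mathcal Dh]=q(\theta)\,\mathbb E_\theta h,\qquad \mathcal Dh=\hat qh-g^\top\nabla h+\operatorname{tr}(\Omega\nabla^2h). \tag{A7}
$$

Now put $h(x,a,b)=H(a-b\hat q,v,b)$. Derivatives in $x$ satisfy
$$
\nabla w=-bg,\qquad \nabla^2w=-2b\Omega,\qquad \nabla v=4\Omega g,\qquad \nabla^2v=8\Omega^2 .
$$
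By the chain rule, $\partial_bh=H_b-\hat qH_w$ and
$$
\begin{aligned}
g^\top\nabla H_w&=-bm_0H_{ww}+4m_1H_{wv},\\
\operatorname{tr}(\Omega\nabla^2H_w)&=b^2m_1H_{www}-8bm_2H_{wwv}+16m_3H_{wvv}-2b\operatorname{tr}\Omega^2\,H_{ww}+8\operatorname{tr}\Omega^3\,H_{wv}.
\end{aligned}
$$
Comparing with (A2) shows that
$$
k_x=-\partial_bh-\mathcal D\,\partial_ah. \tag{A8}
$$

(i) Every term of (A2) except the first is a $w$-derivative and integrates to zero. Hence $\int k_x\,da=-\partial_b\int H\,dw$. Integrate in $b$ and add the mass on the terminal line.

(ii) For $\chi\in C_c^\infty(\mathbb R)$, let $I(b)=\mathbb E_\theta\int\chi\{a-q(\theta)b\}\,h\,da$. The domination assumption permits differentiating under the integral and exchanging integrals. Integration by parts in $a$, followed by (A7) and (A8), gives
$$
I'(b)=\mathbb E_\theta\!\int\chi\{a-q(\theta)b\}\,\{\partial_bh+q(\theta)\partial_ah\}\,da=-\mathbb E_\theta\!\int\chi\{a-q(\theta)b\}\,k_x\,da .
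$$
Therefore
$$
\mathbb E_\theta\int\chi\{a-q(\theta)b\}\,dK_x=I(\bar b)-\int_0^{\bar b}I'(b)\,db=I(0)=\int\chi f .
$$

(iii) Use $0\le m_j\le\lambda^jv$, $|m_0-2\operatorname{tr}\Omega^2|\le v$ and $|4m_1-8\operatorname{tr}\Omega^3|\le4\lambda v$. ∎

### A.3.2 Proof of Proposition A2

Let $\theta'=(R-\sqrt R)\mathbf e$ and $\mathcal E=\{B\ge b_0,\ A\le\sqrt R\}$. On $\mathcal E$ we have $\zeta_{\theta'}\le-R$. Hence, for small $\epsilon$,
$$
P_{\theta'}(\mathcal E)\le\Phi(-R)+\epsilon\le\Phi(1-R),\qquad P_0(A>\sqrt R)\le\Phi(-\sqrt R)+\epsilon\le\Phi(1-\sqrt R).
$$
By (A1), each of these two events has $P_\theta$-probability at most $\Phi(\|\theta\|+1-\sqrt R)$. Their union contains $\{B\ge b_0\}$. ∎

### A.3.3 Proof of Proposition A3

Fix a smooth nondecreasing function $\varsigma$ with $\varsigma=0$ on $[0,1]$ and $\varsigma(u)=u$ for $u\ge2$. Put $\bar b=1/S_0$, $u=25b^2v$, and
$$
H=G(w,u)=\phi(w)\exp\{-u(1+w^2)-R^2\varsigma(u)\}.
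$$
Proposition A1 applies with $f=\phi$. We show that $K_x$ has negligible negative mass.

*Step I. Derivative bounds.* Write $G=e^{-\Psi}$ and $\omega=R+(1+u)(1+|w|)$. Then $\Psi_w=(1+2u)w$. The derivative $P=\Psi_u=1+w^2+R^2\varsigma'(u)$ satisfies $1+w^2\le P\le C\omega^2$. Also $\Psi_{wu}=2w$ and $|\Psi_{uu}|\le CR^2$. Differentiating $G$ gives
$$
\begin{gathered}
|G_{ww}|\le(1+2u)^2PG,\qquad |G_{www}|\le C(1+2u)^2\omega PG,\\
|G_{wu}|\le C\omega PG,\qquad |G_{wwu}|\le C\omega^2PG,\qquad |G_{wuu}|\le C\omega^3PG .
\end{gathered}
$$
Since $\partial_v=25b^2\partial_u$ and $\lambda=1$,
$$
-H_b=50\,bvPG,\qquad v\Delta[H]\le bvPG\,(1+2u)^2\{1+C(b\omega+b^3\omega^3)\}. \tag{A9}
$$

*Step II. Negative mass.* On $\mathcal G=\{u\le2,\ |w|\le2R\}$ we have $(1+2u)^2\le25$ and $b\omega\le10/C_0$. For large $C_0$, (A9) gives $k_x\ge0$ there.

Off $\mathcal G$ we have $G\le e^{-R^2}e^{-w^2/4-u}$ and $k_x\ge-v\Delta[H]$. Change variables using $du=50bv\,db$, and use $b\le1$. The negative mass $\eta_x$ of $K_x$ then satisfies
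$$
\eta_x\le C\iint_{\mathcal G^c}\omega^7G\,dw\,du\le CR^7e^{-R^2}=CR^7\epsilon^2\le\epsilon/4,
$$
uniformly in $x$, $d$ and $S_0$.

*Step III. The pair.* Draw $(A,B)$ from the normalized positive part $K_x^+/(1+\eta_x)$. This differs from $K_x$ by at most $2\eta_x$ on any event. By Proposition A1(ii), the pair is $(\epsilon/2)$-normal. Also $S\ge1/\bar b=S_0$.

At $b=\min\{\bar b,(1000v)^{-1/2}\}$ we have $u\le1/40$. By Proposition A1(i),
$$
\Pr(B\ge b\mid x)\ge\frac{e^{-u}(1+2u)^{-1/2}}{1+\eta_x}\ge0.9 .\qquad∎
$$
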